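# The Polynomial-Time Threshold for Recovering Sparse Binary Vectors from Generalized Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many generalized linear measurements with Gaussian design a polynomial-time decoder needs in order to recover a $k$-sparse binary vector of length $n$, where $k=n^\theta$. For noisy one-bit compressed sensing and logistic regression, Mazumdar and Sangwan (2025) showed that linear estimation is optimal up to a constant factor, and concluded that these problems have no statistical-computational gap. We show that, under a planted subgraph hypothesis, the constant factor is itself a gap, and we compute it.

For every channel $U\to Y$ with some Gaussian noise at its input, and every $\theta\in(0,1)$, the polynomial-time threshold for almost exact recovery is $2k\ln(n/k)/\kappa$, where $\kappa=\mathbb E[\mathbb E[U\mid Y]^2]>0$. Linear estimation attains it, and it is always strictly above the information theoretic threshold. For one-bit compressed sensing it equals $\pi(k+\sigma^2)\ln(n/k)$.

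The proof is an average-case reduction from finding a dense subgraph that has one vertex in each part of a known partition with unequal parts. The planted clique case of this problem suffices as $\theta\to0$. A second reduction, from sparse phase retrieval, gives a gap for noiseless one-bit measurements.

## 1 Introduction

Let $\mathbf x\in\{0,1\}^n$ have a uniformly random support $\mathcal S$ of size $k=\lfloor n^\theta\rfloor$, with $\theta\in(0,1)$ fixed. Let $\mathbf A\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1)$ entries, and put
$$\mathbf u=\mathbf A\mathbf x/\sqrt k .$$
Each $u_\ell$ passes independently through a fixed channel, which outputs $y_\ell$. We write $(U,Y)$ for one input-output pair, so $U\sim\mathcal N(0,1)$. The main examples, with $\sigma^2/k$ and $\beta^2k$ fixed and positive, are:

- $\mathsf{1bCSbinary}$: $Y=\operatorname{sign}(\sqrt k\,U+\sigma Z)$, where $Z\sim\mathcal N(0,1)$;
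- $\mathsf{LogisticRegression}$: $Y\in\{-1,1\}$ and $\mathbb P(Y=1\mid U)=1/(1+e^{-\beta\sqrt k\,U})$;
- $\mathsf{SparseLinearReg}$: $Y=\sqrt k\,U+\sigma Z$.

We call a channel *noisy* if $Y$ is a possibly randomized function of $U+\Sigma Z$, where $U,\Sigma,Z$ are independent and
$$\mathbb P(\Sigma<t)\le e^{-1/t}\quad\text{for all small }t>0. \tag{1}$$
All three examples are noisy (see Appendix A.2). So is any channel preceded by an arbitrarily small amount of Gaussian noise.

A decoder sees $(\mathbf A,\mathbf y)$ and returns a set $\hat{\mathcal S}$ of size $k$. Recovery is *exact* if $\hat{\mathcal S}=\mathcal S$ with high probability. It is *almost exact* if $|\hat{\mathcal S}\cap\mathcal S|=(1-o(1))k$ with high probability. The decoder *fails* if $\mathbb E|\hat{\mathcal S}\cap\mathcal S|=o(k)$.

Let $I=I(U;Y)$ and $\kappa=\mathbb E[\mathbb E[U\mid Y]^2]$. We assume $I<\infty$ and $\kappa>0$, and define
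$$m_{\mathsf{IT}}=\frac{k\ln(n/k)}{I},\qquad m_{\mathsf{alg}}=\frac{2k\ln(n/k)}{\kappa}.$$

**Our contributions.**

- For every noisy channel and every $\theta$, all polynomial-time decoders fail below $m_{\mathsf{alg}}$, assuming that a partitioned planted dense subgraph is hard to find (Theorem 3). Linear estimation succeeds above $m_{\mathsf{alg}}$, so no efficient algorithm improves its constant.
- Under the same assumption, every noisy channel has a statistical-computational gap. For small $\theta$ the gap holds for exact recovery and needs only the planted clique case (Corollary 4).
- For $\mathsf{1bCSbinary}$ and $\mathsf{LogisticRegression}$, the ratio $m_{\mathsf{alg}}/m_{\mathsf{IT}}$ tends to $\pi\ln2\approx2.18$ as the noise decreases (Corollaries 5 and 6).
- Assuming instead that sparse phase retrieval is hard, every monotone binary channel has a gap for small $\theta$, including the noiseless sign (Theorem 7).

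### 1.1 Discussion of results and related works

**Intuition for the lower bound.** Given $\mathbf y$, the vector $\mathbf u$ is a known mean plus a hidden fluctuation. The mean shifts each support column by a vector of squared length $\kappa m/k$. About $ne^{-\kappa m/2k}$ other columns show such a shift by chance, and these outnumber the support exactly when $m<m_{\mathsf{alg}}$. A reduction can then shift all of its candidate columns and hide them among the rest.

The difficulty lies in the fluctuation. Its average variance is $1-\kappa<1$, and for the sign and logistic channels it is skewed. The reduction must produce this law without knowing the support. Adding a planted signal to Gaussian noise cannot do so, because that only increases the variance.

We let one group of planted vertices select a hidden sample of the fluctuation. We then build the support columns in sequence, each correcting a small part of the difference between that sample and the sum so far. The edges of the graph carry this difference to the next planted vertex. When the part sizes grow linearly, the corrections add up like a harmonic series and remove almost all of the unwanted variance.

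**Binary sparse linear regression.** Gamarnik and Zadik [GZ22] conjectured a gap for $\mathsf{SparseLinearReg}$, and [RXZ19] located the information theoretic threshold. The evidence for hardness comes from the overlap gap property [GZ22] and from low-degree lower bounds for detection [BEH+22, AV23]. These concern restricted classes of algorithms. The linear channel is one case of Theorem 3, with $m_{\mathsf{alg}}=2(k+\sigma^2)\ln(n/k)$. Our focus is on nonlinear channels.

**One-bit compressed sensing and logistic regression.** Mazumdar and Sangwan [MS25] analyzed the linear estimator of [PVY17] and proved lower bounds of the same order. Our results are consistent with theirs: the gap is a constant factor, as it is for linear regression at constant signal-to-noise ratio. Information theoretic limits for general channels are studied in [SC17]. When $k$ is proportional to $n$, hard phases for message passing are described in [BKM+19]. The score $\mathbb E[U\mid Y]$ also appears in the theory of the generative exponent [DPLB24].

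**Average-case reductions.** Brennan and Bresler [BB20] introduced partitioned planted clique as a hardness assumption. They and Lou, Bresler and Pananjady [LBP25] derived $k$-to-$k^2$ gaps for sparse phase retrieval and related models at low signal-to-noise ratio. We know of no earlier reduction that establishes a gap for the sign or logistic channel with Gaussian design.

Several of our tools come from this literature:

- Rejection kernels and graph cloning are from [MW15, BBH18].
- Letting a planted vertex select a column of a known matrix, and then completing the noise to make it isotropic, is the Bernoulli rotation of [BB20].
- Our padding lemma is similar in purpose to the planting of diagonals in [BBH19].

The sequential construction is the main new ingredient.

**Notation.** Logarithms are natural. The $j$th column of $\mathbf A$ is $\mathbf a_j$, and $\|\cdot\|$ is the Euclidean or operator norm. Two laws are *close* if their total variation distance is $o(1)$. As is customary for reductions with continuous data, algorithms compute with real numbers. They can evaluate, sample from, and take means of the one-dimensional laws derived from the channel, which are explicit integrals in our examples.

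**Organization.** Section 2 states the results, Section 3 proves Theorem 3, and Section 4 lists open problems. The other proofs are in Appendix A.

## 2 Main results

### 2.1 Algorithm

The two upper bounds below follow from standard arguments. We include them to identify the constants.

**Algorithm 1 (top-$k$ linear estimation).** Let $f(y)=\mathbb E[U\mid Y=y]$. Compute $\sum_\ell f(y_\ell)A_{\ell j}$ for each $j$, and return the indices of the $k$ largest values.

In our three examples $f(y)$ is proportional to $y$, so this is the algorithm of [MS25].

**Theorem 1 (Linear estimation).** Fix $\epsilon>0$. Algorithm 1 achieves almost exact recovery if $m\ge(1+\epsilon)m_{\mathsf{alg}}$. It achieves exact recovery if $m\ge(1+\epsilon)\frac{2k}\kappa(\sqrt{\ln n}+\sqrt{\ln k})^2$.

**Theorem 2 (Maximum likelihood).** Fix $\epsilon>0$. If $m\ge(1+\epsilon)m_{\mathsf{IT}}$, maximum likelihood achieves almost exact recovery. Recovery is exact if $\theta$ is small enough in terms of $\epsilon$ and the channel.

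Fano's inequality, used as in [MS25], shows that $m_{\mathsf{IT}}$ cannot be lowered.

### 2.2 Lower bounds on sample complexity for efficient decoders

In the *partitioned planted dense subgraph* problem, $N$ vertices are divided into known parts of sizes $n_1,n_2,\dots$. A hidden set $\mathcal P$ contains one uniformly random vertex from each part. For vertices $j,j'$ in different parts, we observe independent signs $G_{jj'}=G_{j'j}$. Their mean is $\gamma\in(0,1]$ if $j,j'\in\mathcal P$, and $0$ otherwise. When $\gamma=1$, the set $\mathcal P$ is a planted clique. Put
$$\Lambda=\gamma^2\sum_i\frac1{n_i}.$$

**Conjecture 1.** If every part has size $N^{\Omega(1)}$ and $\Lambda\to0$, then every polynomial-time algorithm finds $\mathcal P$ with probability $o(1)$.

For $q$ equal parts, $\Lambda=\gamma^2q^2/N$. With $\gamma=1$ the statement is then the search form of the partitioned planted clique conjecture of [BB20], namely hardness for $q=o(\sqrt N)$. With $\gamma<1$ it is the partitioned form of the planted dense subgraph recovery conjecture (see [BBH18]). In the unpartitioned model, low-degree estimators provably fail for $\gamma^2q^2/N<1/e$ [SW25].

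**Remark 1.** We need unequal parts and $\Lambda$ of order $(\ln N)^{-1/2}$. We do not derive this case from the conjectures for equal parts. For $\gamma=1$, however, the usual low-degree evidence is unchanged. The squared norm of the degree-$D$ likelihood ratio is
$$\mathbb E\sum_{d\le D}\binom{\binom T2}{d},$$
where $T$ is the overlap of two independent plantings. For all part sizes, $\mathbb P(T\ge t)\le\Lambda^t/t!$, which is the bound one has for the ordinary planted clique.

**Theorem 3 (Lower bound for all noisy channels).** Fix a noisy channel, $\theta\in(0,1)$ and $\epsilon\in(0,1)$.

(a) Under Conjecture 1, every polynomial-time decoder fails if $m\le(1-\epsilon)m_{\mathsf{alg}}$.

(b) Under the case $\gamma=1$ of Conjecture 1 alone, every polynomial-time decoder fails if $\theta<2/3$ and
$$m\le(1-\epsilon)\frac{2k}{\kappa}\ln\frac n{k^{3/2}}.$$

**Corollary 4 (Every noisy channel has a gap).** We have
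$$\frac{m_{\mathsf{alg}}}{m_{\mathsf{IT}}}\ge\frac1\kappa\ln\frac1{1-\kappa}>1 .$$
Now fix a noisy channel and $\epsilon>0$, assume the case $\gamma=1$ of Conjecture 1, and let $\theta$ be small enough. Then:

- exact recovery is possible with $(1+\epsilon)m_{\mathsf{IT}}$ measurements;
- every polynomial-time decoder fails with $(1-\epsilon)m_{\mathsf{alg}}$ measurements;
- Algorithm 1 recovers exactly with $(1+\epsilon)m_{\mathsf{alg}}$ measurements.

**Corollary 5 ($\mathsf{1bCSbinary}$).** Under Conjecture 1, for every $\theta$, the polynomial-time threshold for almost exact recovery is $\pi(k+\sigma^2)\ln(n/k)$.

**Corollary 6 ($\mathsf{LogisticRegression}$).** Under Conjecture 1, for every $\theta$, that threshold is
$$\frac{2k\ln(n/k)}{\big(\mathbb E[U\tanh(\beta\sqrt k\,U/2)]\big)^2}.$$

In both models $I\to\ln2$ and $\kappa\to2/\pi$ as the noise decreases, so $m_{\mathsf{alg}}/m_{\mathsf{IT}}\to\pi\ln2$. For an efficient decoder, keeping only the signs of linear measurements costs a factor of exactly $\pi/2$, at every fixed noise level.

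### 2.3 A lower bound for noiseless measurements

The noiseless sign channel does not satisfy (1). We treat it using a weak form of the $k$-to-$k^2$ conjecture for sparse phase retrieval, stated for binary signals. See [AV23] for low-degree evidence in the signed case.

**Conjecture 2.** Take dimension $k^3$, sparsity $k$, and the channel $Y=|\sqrt{1-\tau^2}\,U+\tau Z|$ with $\tau=k^{-2}$. With $O(k\ln k)$ measurements, every polynomial-time decoder fails.

Let $T_y$ be the increasing map that sends $\mathcal N(0,1)$ to the law of $U$ given $Y=y$. For $Z\sim\mathcal N(0,1)$ independent of $Y$, put
$$\kappa^+=\mathbb E\Big[\Big(\frac{T_Y(Z)+T_Y(-Z)}2\Big)^2\Big].$$

**Theorem 7 (Lower bound for monotone binary channels).** Let $Y\in\{-1,1\}$, with $\mathbb P(Y=1\mid U=u)$ monotone and nonconstant. Then $\kappa\le\kappa^+<2I$. Under Conjecture 2, for every $\epsilon>0$ and all small enough $\theta$, every polynomial-time decoder fails if
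$$m\le(1-\epsilon)\frac{2k\ln(n/k)}{\kappa^+}.$$

For $Y=\operatorname{sign}(U)$, numerical integration gives $2/\kappa^+\approx3.0$. In units of $k\ln(n/k)$, maximum likelihood needs $1/\ln2\approx1.44$ and Algorithm 1 needs $\pi$.

## 3 Proofs

We begin with two lemmas. The first hides a batch of non-Gaussian columns among Gaussian ones.

**Lemma 8 (Padding).** Let $\nu$ have density $\varphi$ with respect to $\mathcal N(0,\mathbf I_m)$, with $\nu(\varphi>K)\le\zeta\le1/2$. Let $M'\ge4KM$. Using only $\varphi$, one can generate $M'-M$ vectors with the following property. Together with $M$ independent samples from $\nu$, they form a multiset within total variation $M\zeta+e^{-M/4}$ of $M'$ independent standard Gaussian vectors.

*Proof.* Draw $M'$ standard Gaussian vectors. Mark each vector $\mathbf z$ independently with probability $\min(1,\varphi(\mathbf z)/K)$, and delete the first $M$ marked vectors. The expected number of marks is at least $2M$, so there are enough of them except with probability $e^{-M/4}$.

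Given the positions of the marks and the retained vectors, the deleted vectors are independent, with density proportional to $\min(\varphi,K)$. This law is within $\zeta$ of $\nu$. ∎

The procedure never looks at the samples from $\nu$. It therefore applies when they are mixed with planted columns that we cannot identify.

The second lemma makes the edges nearly Gaussian while losing only a constant factor in the signal. The usual loss of $\sqrt{\ln N}$ would be too large for us.

**Lemma 9 (Matching moments).** For every $D$ there is $c_D>0$ such that, for each $\gamma'\in(0,1]$, some randomized map from signs $G$ to reals $X$ has the following properties.

- If $\mathbb EG=0$, then $X\sim\mathcal N(0,1)$.
- If $\mathbb EG=\gamma'$, then $X$ has the same first $D$ moments as $\mathcal N(c_D\gamma',1)$, and its density is at most twice the standard Gaussian density $\phi$.

*Proof.* Draw $X$ from the density $(1+Gh)\phi$. Let $\mathrm{He}_d$ be the Hermite polynomials. It suffices to find $h$ with $|h|\le1$, $\mathbb Eh(Z)=0$ and
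$$\mathbb E[h(Z)\mathrm{He}_d(Z)]=c_D^d(\gamma')^{d-1}\qquad(1\le d\le D).$$
Take $h$ to be a polynomial of degree at most $D$ on $[-1,1]$ and zero elsewhere. The equations form a nonsingular linear system that depends only on $D$, and their right sides are at most $c_D$. Hence $|h|\le1$ when $c_D$ is small. ∎

**Proof of Theorem 3.** A decoder can discard rows, so we take $m$ to be the stated bound, rounded down. Suppose a polynomial-time decoder does not fail. Then for some $\delta>0$ and infinitely many $n$,
$$\mathbb P(|\hat{\mathcal S}\cap\mathcal S|\ge\delta k)\ge\delta .$$
We use this decoder to find $\mathcal P$ with probability at least $\delta-o(1)$.

*Step 0: the graph.* Put $L=\ln n$, so $m=\Theta(kL)$. For a small $\eta\in(0,1/5)$, let $a=1-2\eta$ in case (a) and $a=(1+\eta)/2$ in case (b). In either case we can choose $\eta$ so that
$$e^{\kappa m/2k}\,k^{2+2\eta-a}\le n^{1-\eta}. \tag{2}$$
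Set
$$\gamma^2=k^{1+\eta-2a},\qquad q_0=\lceil k^a\rceil,\qquad q=\lceil k^{a+\eta}\rceil .$$
Thus $\gamma=1$ in case (b). In both cases,
$$\gamma^2q_0^2\ge k^{1+\eta},\qquad \gamma^2q_0\ge k^{3\eta},\qquad q\le2k^{1-\eta}. \tag{3}$$

The graph has two kinds of parts:

- $\lceil q_0/L^3\rceil$ *selector* parts, each of size $n_*=\lceil\gamma^2q_0/L^2\rceil$;
- one *carrier* part for each $i=q_0,\dots,q-1$, of size $n_i=\lceil\gamma^2L^{3/2}i\rceil$.

Then $\Lambda=O(L^{-1}+L^{-3/2}\ln q)=O(L^{-1/2})$. All part sizes, as well as $n$, are polynomially related to $N$. So Conjecture 1 applies.

We first split the graph in two. Let $\gamma'=\gamma/3$, and replace each sign $G$ by a pair of signs $(g_1,g_2)$ with probability
$$\frac14\Big(1+\frac G\gamma\big[(1+\gamma'g_1)(1+\gamma'g_2)-1\big]\Big).$$
Given $\mathcal P$, this produces independent graphs $G^{(1)},G^{(2)}$ with bias $\gamma'$. We save $G^{(2)}$ for Step 5. To $G^{(1)}$ we apply Lemma 9 with $D=\lceil8/\eta\rceil$, obtaining variables $X_{jj'}$. Write $\mu=c_D\gamma'=\Theta(\gamma)$.

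*Step 1: separating the mean from the fluctuation.* Put $\tau=L^{-2}$, and replace $\Sigma$ by $\max(\Sigma,2\tau)$. By (1), the new law of $(\mathbf A,\mathbf y,\mathcal S)$ is close to the old one. The new channel is a randomized function of $\sqrt{1-\tau^2}\,U+\tau Z$. Hence $\mathbf y$ is generated entry by entry from
$$\mathbf R=\omega\sum_{j\in\mathcal S}\mathbf a_j+\tau\boldsymbol\xi,\qquad \omega=\sqrt{(1-\tau^2)/k},\qquad \boldsymbol\xi\sim\mathcal N(0,\mathbf I_m).$$

Designate $k_*=\lceil k/L^2\rceil$ support columns as *known*. The reduction samples $\mathbf y$ and the known columns directly from the model.

Let $\mathbf R'$ be $\mathbf R$ without the contribution of the known columns. Its entries have variance $\rho=\tau^2+\omega^2(k-k_*)=1-o(1)$. Let $\bar{\mathbf R}$ be its conditional mean given $\mathbf y$ and the known columns. Define
$$\mathbf r=\mathbf R'-\bar{\mathbf R},\qquad \mathbf d=\omega\bar{\mathbf R}/\rho,\qquad \mathbf c=\mathbb E[\mathbf u\mid\mathbf y]/\sqrt k .$$
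The reduction knows $\mathbf c$ and $\mathbf d$. Given what it has sampled, the entries of $\mathbf r$ are independent and centered.

We claim that, with high probability,
$$\|\mathbf c\|^2=(1+o(1))\kappa m/k,\qquad \|\mathbf d-\mathbf c\|^2=o(L). \tag{4}$$
In a single row, let $V$ be the standardized sum of the known entries. Its correlation with $U$ is $\sqrt{k_*/k}\to0$. So $(U,Y,V)$ converges in total variation to the original pair $(U,Y)$ together with an independent $V$.

The quantity $\mathbb E[\mathbb E[U\mid\cdot\,]^2]$ is continuous under this convergence. Indeed, after $U$ is truncated at level $T$, it equals $\sup_{|g|\le T}\mathbb E[2Ug-g^2]$, and the truncation error tends to zero uniformly as $T\to\infty$.

Therefore $\mathbb E[\mathbb E[U\mid Y]^2]$ and $\mathbb E[\mathbb E[U\mid Y,V]^2]$ both tend to $\kappa$, and the two conditional expectations differ by $o(1)$ in mean square. Also $\mathbb E(R'_\ell-u_\ell)^2\to0$. Chebyshev's and Markov's inequalities now give (4).

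*Step 2: the sequential construction.* We first assign weights to the carrier parts. Put
$$\lambda=\frac{\ln(\rho/\tau^2)}{\ln(q/q_0)}=\Theta\Big(\frac{\ln L}L\Big).$$
For $q_0\le i\le q$, let $\rho_i$ be $\rho\,(i/q_0)^{-\lambda}$ rounded down to $\tau^2+\omega^2\mathbb Z$. Then $\rho_{q_0}=\rho$ and $\rho_q=\tau^2$. Define
$$w_i^2=\rho_i-\rho_{i+1}=\omega^2k_i,\qquad s_i=w_i^2/\rho_i .$$
The $k_i$ are integers with sum $k-k_*$. By (3), $\lambda\tau^2/q\gg\omega^2$, so rounding has a negligible effect. Uniformly in $i$,
$$s_i=(1+o(1))\frac\lambda i,\qquad i\rho_i\ge \frac{q_0}2,\qquad \sum_{i'<i}\rho_{i'}\le2i\rho_i . \tag{5}$$

We now attach a vector $\mathbf h_j\in\mathbb R^m$ to every vertex.

Divide the rows evenly among the selector parts. For a selector vertex $j$, let $\mathbf h_j$ be an independent sample of $\mathbf r$ from its conditional law, set to zero outside the rows assigned to its part. The sum of $\mathbf h_j$ over the planted selector vertices has exactly the conditional law of $\mathbf r$. From now on $\mathbf r$ denotes this sum, which the reduction does not know.

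Process the carrier parts in increasing order. At part $i$, let $\mathbf H_i$ be the matrix whose columns are all the vectors $\mathbf h_{j'}$ defined so far, and put
$$\mathbf B_i=\frac{w_i}{\mu\rho_i}\mathbf H_i .$$
Give up if $\|\mathbf B_i\|>1/2$. Otherwise, for each vertex $j$ of part $i$, let $\mathbf X_j$ list the variables $X_{jj'}$ for the earlier vertices $j'$, and set
$$\mathbf z_j=\mathbf B_i\mathbf X_j+\mathbf g_j,\qquad \mathbf g_j\sim\mathcal N\big(0,(1-s_i)\mathbf I-\mathbf B_i\mathbf B_i^T\big),\qquad \mathbf h_j=-w_i\mathbf z_j .$$
The $\mathbf g_j$ are drawn independently, and each $X_{jj'}$ is used at most once.

Let $j_i$ be the planted vertex of part $i$. Suppose for the moment that the variables on planted pairs were exactly $\mathcal N(\mu,1)$. Given the past, the vectors of part $i$ would then be independent, with
$$\mathbf z_{j_i}\sim\mathcal N\Big(\frac{w_i}{\rho_i}\Big(\mathbf r-\sum_{i'<i}w_{i'}\mathbf z_{j_{i'}}\Big),(1-s_i)\mathbf I\Big),\qquad \mathbf z_j\sim\mathcal N(0,(1-s_i)\mathbf I)\quad(j\ne j_i). \tag{6}$$
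Call the process defined by (6), without any stopping, the *ideal process*.

Its planted vectors are independent standard Gaussian vectors conditioned on $\sum_iw_i\mathbf z_{j_i}+\tau\boldsymbol\xi=\mathbf r$, generated one at a time. Given $\mathbf r$, they therefore have means $w_i\mathbf r/\rho$, and independent rows with covariance $\mathbf I-\mathbf w\mathbf w^T/\rho$.

We claim that, with high probability, the ideal process satisfies, for all $i$ and $j$,
$$\|\mathbf H_i\|^2=O(\lambda L^{3/2}\gamma^2\,i\rho_i),\qquad \|\mathbf h_j\|^2\le L^{O(1)}m/q_0 . \tag{7}$$

Consider the selector columns first. By Markov's inequality, with high probability the conditional expectation of $e^{(R'_\ell)^2/4}$ is at most $n^2$ for every $\ell$. The nonzero entries are then independent and centered, with subgaussian norm $O(\sqrt L)$.

These columns form a block diagonal matrix. Each block has $n_*$ columns and $O(mL^3/q_0)\ll n_*$ rows. A matrix with at most $n_*$ rows and columns, whose entries are independent and centered with subgaussian norm at most $K$, has norm $O(K\sqrt{n_*})$ except with probability $2e^{-n_*}$ [Ver18, Theorem 4.4.5]. So the selector columns contribute
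$$O(Ln_*)=O(\gamma^2q_0/L)$$
to $\|\mathbf H_i\|^2$. Their entries are $O(L)$ with high probability, which gives the second bound in (7) for these columns.

Now consider the carrier columns. With high probability $\|\mathbf r\|^2\le Lm$, and always $w_i^2\le1/q_0$. Given $\mathbf r$, the mean of these columns is a rank-one matrix of squared norm $O(Lm/q_0)$.

Their fluctuation has the law of $\mathbf W\boldsymbol\Gamma$, where $\mathbf W$ is a standard Gaussian matrix with $m$ rows, $\|\boldsymbol\Gamma\|^2\le1/q_0$, and, by (5),
$$\|\boldsymbol\Gamma\|_F^2\le\sum_{i'<i}w_{i'}^2n_{i'}=O(\lambda L^{3/2}\gamma^2\,i\rho_i).$$
Chevet's inequality and Gaussian concentration give $\|\mathbf W\boldsymbol\Gamma\|\le\|\boldsymbol\Gamma\|_F+2\sqrt m\|\boldsymbol\Gamma\|$, except with probability $e^{-m/2}$. By (3) and (5), the bound on $\|\boldsymbol\Gamma\|_F^2$ dominates all the other contributions. Finally, with high probability $\|\mathbf z_j\|^2=O(m)$ for all $j$. This proves (7).

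From (3), (5) and (7),
$$\|\mathbf B_i\|^2=O(\lambda^2L^{3/2})=o(1),$$
and every column of $\mathbf B_i$ has norm at most $k^{-\eta/4}$. In particular, we do not give up, and $\mathbf g_j$ has covariance at least $\mathbf I/2$.

It remains to justify treating the planted variables as Gaussian. Let $\psi$ take values in $[0,1]$, let $\mathbf g\sim\mathcal N(0,\mathbf I/2)$, and fix vectors $\mathbf z,\mathbf b$. The $(D+1)$st derivative of $t\mapsto\mathbb E\psi(\mathbf z+t\mathbf b+\mathbf g)$ is $O(\|\mathbf b\|^{D+1})$.

By Taylor's theorem and Lemma 9, replacing one planted $X_{jj'}$ by $\mathcal N(\mu,1)$ changes the conditional law of $\mathbf z_j$ by $O(k^{-\eta(D+1)/4})$ in total variation. There are $O(q^2)$ replacements, so their total cost is $o(1)$. Coupling the two processes part by part, for as long as (7) holds, shows that the actual process is close to the ideal one. We work with the ideal process from now on.

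*Step 3: from vertices to columns.* The unplanted vectors of part $i$ have law $\nu=\mathcal N(0,(1-s_i)\mathbf I)$. Under $\nu$, its log density with respect to $\mathcal N(0,\mathbf I)$ is distributed as
$$-\frac m2\ln(1-s_i)-\frac{s_i}2\chi^2_m .$$
Since $s_i\sqrt m\le k^{-\eta/4}$, this is at most $\ln2$ except with probability $n^{-3}$. Apply Lemma 8 to each carrier part, with $K=2$, $M=n_i-1$ and $M'=8M$. Up to a total error of $o(1)$, the unplanted vectors now form a multiset of independent standard Gaussians, independent of the planted data.

Next, split each vector $\mathbf z$ of part $i$ into the $k_i$ columns
$$\mathbf z/\sqrt{k_i}+\mathbf v_t-\bar{\mathbf v},\qquad t=1,\dots,k_i,$$
where the $\mathbf v_t$ are fresh standard Gaussian vectors with average $\bar{\mathbf v}$. This turns a standard Gaussian vector into $k_i$ independent ones, and $\omega$ times their sum is $w_i\mathbf z$.

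Add $\mathbf d$ to all of these columns. The planted ones then have conditional mean $\omega(\mathbf r+\bar{\mathbf R})/\rho=\omega\mathbf R'/\rho$, as in the model. Append the known columns. We now have:

- $k$ *support columns*, whose joint law with $(\mathbf R,\mathbf y)$ is that of the model;
- at most $8k\max_in_i=k^{2+2\eta-a+o(1)}$ *other columns*, which are independent $\mathcal N(\mathbf d,\mathbf I)$ given the support columns, $\mathbf R$ and $\mathbf y$.

*Step 4: hiding the shift.* Let $\mathbf e=\mathbf c/\|\mathbf c\|$, which depends only on $\mathbf y$. We redraw the $\mathbf e$-component of every column, so that unusually large values occur only on known columns. Call a value *large* if it exceeds $\|\mathbf c\|+L^{1/4}$. A *trial* consists of the following operations.

1. Draw $J$, the number of large values among $k$ independent $\mathcal N(\|\mathbf c\|,1)$ variables. Abandon the trial if $J>k_*$.
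2. Redraw all $\mathbf e$-components independently from $\mathcal N(\|\mathbf c\|,1)$. Condition them to be large for the first $J$ known columns, and not large for all remaining columns.
3. Use Lemma 8 to pad the other columns to a total of $n-k$.
4. Permute all $n$ columns uniformly and run the decoder.

We check that Lemma 8 applies. Let $\mathbf d_\perp$ be the component of $\mathbf d$ orthogonal to $\mathbf e$, so $\|\mathbf d_\perp\|\le\|\mathbf d-\mathbf c\|$. Except with probability $n^{-2}$, the log density of one of the other columns is at most
$$\ln2+\frac{\|\mathbf c\|^2}2+\|\mathbf c\|L^{1/4}+\frac{\|\mathbf d_\perp\|^2}2+2\|\mathbf d_\perp\|\sqrt L=\frac{\kappa m}{2k}+o(L),$$
by (4). So (2) gives $4KM\le n-k$. After padding, the other columns are close to a multiset of $n-k$ standard Gaussians, independent of the support columns and of $\mathbf y$.

To analyze the support columns, let $\mathbf t\in\mathbb R^k$ be their $\mathbf e$-components in the true model. Given $(\mathbf R,\mathbf y)$,
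$$\mathbf t\sim\mathcal N\big(\omega\langle\mathbf e,\mathbf R\rangle\mathbf 1,\ \mathbf I-\omega^2\mathbf 1\mathbf 1^T\big), \tag{8}$$
and $\mathbf t$ is independent of the orthogonal components, which are exchangeable.

Define an *ideal trial* by drawing $\mathbf t$ afresh from (8) and moving its large entries to the front, where the known columns are listed. The other columns are treated as before. By exchangeability, this reordering does not change the law of the multiset of support columns. So an ideal trial gives the decoder an instance close to the true model.

An actual trial does the same thing with $\mathcal N(\|\mathbf c\|\mathbf 1,\mathbf I)$ in place of (8), provided $J\le k_*$. The two laws differ only along $\mathbf 1/\sqrt k$. There they have variances $\tau^2$ and $1$, and their means differ by
$$\Delta=\sqrt{1-\tau^2}\,\langle\mathbf e,\mathbf R\rangle-\sqrt k\,\|\mathbf c\| .$$

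Since $\sqrt{1-\tau^2}\,\mathbb E[\mathbf R\mid\mathbf y]=\sqrt k\,\mathbf c$, we have
$$\mathbb E[\Delta^2\mid\mathbf y]\le\sum_\ell e_\ell^2\,\mathbb E[R_\ell^2\mid y_\ell].$$
The right side is bounded in probability, by (4) and Cauchy–Schwarz. So with high probability the density of (8) with respect to $\mathcal N(\|\mathbf c\|\mathbf 1,\mathbf I)$ is everywhere at most
$$\tau^{-1}\exp\Big(\frac{\Delta^2}{2(1-\tau^2)}\Big)\le L^3 .$$
By Markov's inequality, an ideal trial then has $J>k_*$ with probability at most $L^5e^{-\sqrt L/2}=o(1)$.

Condition on everything generated before the trials. Let $p$ be the conditional probability that an ideal trial has $J\le k_*$ and $|\hat{\mathcal S}\cap\mathcal S|\ge\delta k$. Then $\mathbb Ep\ge\delta-o(1)$. On the event above, an actual trial succeeds with probability at least $p/L^3$. Run $\lceil L^4\rceil$ independent trials. At least one succeeds with probability at least
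$$\mathbb E[1-e^{-pL}]-o(1)\ge\delta-o(1).$$

*Step 5: finding $\mathcal P$.* For a given trial, let $b_j$ count the columns in $\hat{\mathcal S}$ that were split from vertex $j$. We have $\sum_jb_j\le k$ and $b_j\le k/q_0$, so $\sum_jb_j^2\le k^2/q_0$. In a successful trial, $\sum_{j\in\mathcal P}b_j\ge\delta k-k_*$.

Give each vertex $j$ the score $\sum_{j'}b_{j'}G^{(2)}_{jj'}$, summing over $j'$ outside its part. Given $\mathcal P$, the graph $G^{(2)}$ is independent of the $b_{j'}$. In a successful trial, the score has mean at least $\gamma'\delta k/2$ if $j\in\mathcal P$, and mean $0$ otherwise.

By Hoeffding's inequality, the vertices with the highest score in each part form $\mathcal P$, except with probability $N\exp(-\Omega(\gamma^2q_0))$. This is $o(1)$ by (3).

Each trial thus proposes one vertex per part. Return the proposal with the largest sum of $G_{jj'}$ over its pairs. By Hoeffding's inequality, a fixed set that differs from $\mathcal P$ in $t$ parts scores at least as well as $\mathcal P$ with probability $\exp(-\Omega(\gamma^2qt))$. There are at most $N^t$ such sets, so with high probability $\mathcal P$ is the unique maximizer.

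We have found $\mathcal P$ in polynomial time with probability at least $\delta-o(1)$. This contradicts Conjecture 1. ∎

## 4 Conclusion and open problems

Under Conjecture 1, an efficient decoder gains nothing at the threshold from the conditional law of $U$ given $Y$ beyond its mean. Linear estimation already uses that mean in full. Maximum likelihood uses the whole law, and for a noisy channel it always needs fewer measurements.

Three questions remain.

1. Can the unequal parts be removed, so that the ordinary planted clique conjecture suffices? Even with unequal parts, the clique case gives $\ln(n/k^{3/2})$ in place of $\ln(n/k)$.
2. Is the constant for noiseless one-bit measurements exactly $\pi$? Theorem 7 falls slightly short, because phase retrieval supplies only symmetric fluctuations.
3. What is the polynomial-time threshold for exact recovery at each fixed $\theta$? Our upper and lower bounds for exact recovery meet only as $\theta\to0$.

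## A Proofs

### A.1 Missing proofs from Section 2.1

**Proof of Theorem 1.** Let $\mathbf e$ be the unit vector in the direction of $(f(y_\ell))_\ell$, and condition on $(\mathbf u,\mathbf y)$. For $j\notin\mathcal S$, the score $\langle\mathbf e,\mathbf a_j\rangle$ is standard Gaussian. For $j\in\mathcal S$, it is Gaussian with variance at most $1$ and mean $\langle\mathbf e,\mathbf u\rangle/\sqrt k$. By the law of large numbers, this mean is $(1+o(1))\sqrt{\kappa m/k}$.

Suppose $m\ge(1+\epsilon)m_{\mathsf{alg}}$. The expected number of scores on the wrong side of $\sqrt{(2+\epsilon)\ln(n/k)}$ is then $o(k)$, so the top $k$ indices contain $o(k)$ errors.

For exact recovery, note that with high probability all scores outside $\mathcal S$ are below $\sqrt{2\ln n}$, and all scores in $\mathcal S$ are within $\sqrt{2\ln k}$ of their mean. ∎

**Proof of Theorem 2.** Let $w_y(u)$ be the density of $Y$ given $U=u$ with respect to the law of $Y$, and let $\mathbb E_y$ denote integration against that law. For $s\in(0,1]$, put $p=1+s$ and $h_y=w_y^{1/p}$. With $Z,Z'$ independent standard Gaussians, define
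$$F(\alpha)=\mathbb E_y\mathbb E_Z\big(\mathbb E_{Z'}h_y(\sqrt{1-\alpha}\,Z+\sqrt\alpha\,Z')\big)^p .$$

We use Gallager's bound [Gal68]. Fix $k-t$ elements of $\mathcal S$, and consider the candidates whose intersection with $\mathcal S$ is exactly this set. The indicator that one of them is at least as likely as $\mathcal S$ is at most $\big(\sum(\text{likelihood ratio})^{1/p}\big)^s$. Applying Jensen's inequality to the columns outside $\mathcal S$ gives
$$\mathbb P(|\hat{\mathcal S}\setminus\mathcal S|=t)\le\binom kt\binom{n-k}t^sF(t/k)^m .$$

For $h\ge0$ and $1<p\le2$, the Ornstein–Uhlenbeck operator with correlation $\sqrt{1-\alpha}$ shrinks $\mathbb Eh^p-(\mathbb Eh)^p$ by at least the factor $1-\alpha$ [Cha04]. Since $F(0)=1$, it follows that
$$F(\alpha)\le1-\alpha(1-F(1)).$$

The nonnegative quantity $(1-(\mathbb Eh_y(Z))^p)/s$ tends to $\mathbb E[w_y(Z)\ln w_y(Z)]$ as $s\to0$. By Fatou's lemma, we can therefore fix $s$ with $(1+\epsilon)(1-F(1))\ge(1+\epsilon/2)sI$. Then
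$$\mathbb P(|\hat{\mathcal S}\setminus\mathcal S|=t)\le\big[(ek/t)^2(n/k)^{-s\epsilon/2}\big]^t .$$
The sum over $t\ge k/\ln n$ tends to zero. If $2\theta<(1-\theta)s\epsilon/2$, so does the sum over all $t\ge1$. ∎

### A.2 Missing proofs from Section 2.2

**Proof of Corollary 4.** The minimum mean squared error of $U$ given $Y$ is $1-\kappa$. The Gaussian rate-distortion bound gives $I\ge\frac12\ln\frac1{1-\kappa}$, which is the first claim.

As $\theta\to0$, the ratios of $\ln(n/k^{3/2})$ and of $(\sqrt{\ln n}+\sqrt{\ln k})^2$ to $\ln(n/k)$ tend to $1$. The remaining claims follow from Theorems 2, 3(b) and 1. ∎

**Proof of Corollaries 5 and 6.** In both models $f(y)=y\,\mathbb E[UY]$, so $\kappa=(\mathbb E[UY])^2$.

For $\mathsf{1bCSbinary}$, this equals $\frac2\pi\cdot\frac k{k+\sigma^2}$. Here, as for $\mathsf{SparseLinearReg}$, condition (1) holds with the constant $\Sigma=\sigma/\sqrt k$.

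For $\mathsf{LogisticRegression}$, $\mathbb E[Y\mid U]=\tanh(\beta\sqrt k\,U/2)$. A standard logistic variable has the law of $2\Psi Z$, where $\Psi$ is independent of $Z$ and has the Kolmogorov distribution [AM74]. So $Y$ can be written as $\operatorname{sign}(U+\Sigma Z)$ with $\Sigma=2\Psi/(\beta\sqrt k)$. Since $\mathbb P(\Psi\le t)=O(t^{-1}e^{-\pi^2/8t^2})$ as $t\to0$, condition (1) holds.

Now apply Theorems 1 and 3(a). ∎

### A.3 Missing proofs from Section 2.3

**Proof of Theorem 7.** Jensen's inequality gives $\kappa\le\kappa^+$. Let $P_y$ be the law of $U$ given $Y=y$. Talagrand's inequality [Tal96] states that
$$\mathbb E(T_y(Z)-Z)^2\le2\,\mathrm{KL}(P_y\,\|\,\mathcal N(0,1)),$$
and equality holds only for translates of $\mathcal N(0,1)$. The density of $P_y$ with respect to $\mathcal N(0,1)$ is bounded and nonconstant, so the inequality is strict. Its left side is at least the second moment of the even part of $T_y$. Averaging over $y$ gives $\kappa^+<2I$.

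For the reduction, divide the line into $J$ intervals of equal $P_y$-probability. Given $(U,Y)$ with $U$ in the $i$th interval, draw $U'$ from $P_Y$ conditioned on the $(J+1-i)$th interval. Put $U_\pm=(U\pm U')/2$. These variables have three properties.

- The pair $(U,U')$ is exchangeable given $Y$. So the sign of $U_-$ is uniform and independent of $(Y,U_+,|U_-|)$.
- As $J\to\infty$, $U$ approaches its conditional mean on its interval in mean square. So $\mathbb EU_+^2\to\kappa^+$, and we fix $J$ with $\mathbb EU_+^2\le(1+\epsilon/2)\kappa^+$.
- The density of $(U,U')$ is at most a constant times the standard Gaussian density on $\mathbb R^2$. So the density of $|U_-|/\sqrt{1-\tau^2}$ is at most a constant times the half-normal density.

Take an instance from Conjecture 2, in dimension $N=k^3$. Its outputs $o_\ell$ are half-normal. Given $o_\ell$, the input of that row is $\pm\sqrt{1-\tau^2}\,o_\ell+\tau Z$, with a uniform sign.

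By rejection sampling on the outputs, $O(m)=O(k\ln k)$ rows yield, with high probability, $m$ independent rows in which $\sqrt{1-\tau^2}\,o_\ell$ has the law of $|U_-|$. For each of these, draw $(Y,U_+)$ conditionally on this value of $|U_-|$. Add $U_+/\sqrt k$ to every entry of the row, and use $Y$ as its new output.

The new input-output pair has the law of $(U+\tau Z,Y)$. Each $P_y$ has a density of bounded variation, so this law is within $O(\tau)$ of that of $(U,Y)$. The component of the support entries orthogonal to the all-ones vector is unchanged. Since $m\tau\to0$, the support columns and outputs are close to those of the target model.

Given these and the shifts, the other columns are independent $\mathcal N(\mathbf d,\mathbf I)$ for a known vector $\mathbf d$. With high probability, $\|\mathbf d\|^2/2\le(1-\epsilon/2)\ln n$. Apply Lemma 8 with
$$\ln K=\|\mathbf d\|^2/2+2\|\mathbf d\|\sqrt{\ln N},\qquad \zeta=N^{-2}.$$
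Then $4KN\le n^{1-\epsilon/2+O(\sqrt\theta)}\le n-k$ for small $\theta$.

After padding and a uniform permutation, the instance is close to the target model. A decoder that does not fail on it yields one that does not fail on the phase retrieval instance, contradicting Conjecture 2. ∎
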